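# Sharp Work Bounds for Constant-Stencil Multigrid with Subspace Optimization on Rotated Anisotropic Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far subspace optimization can improve multigrid for rotated anisotropic diffusion, discretized by central differences of order $2q$ on a periodic $N\times N$ grid that is not aligned with the anisotropy. We admit all methods that use standard coarsening, constant stencils, uniformly invertible implicit relaxations, and restrictions of full-weighting type. The cycle, the history, and all stepsizes and stencil entries may depend arbitrarily on the right-hand side. Two-grid convergence is uniform in the anisotropy ratio $\epsilon$ for every $q$. Nevertheless, for small $\epsilon$, large $N$ and a fixed small tolerance, the least worst-case work per unknown is $\Theta(1)$ for $q=1$, $\Theta(\log(1/\epsilon))$ for $q=2$, and $\Theta(\epsilon^{1/q-1/2})$ for $q\ge3$. The lower bounds extend to Dirichlet conditions for explicit methods with a fixed schedule of at most $N^{1/4}$ grid operations.

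**Key words.** multigrid, SESOP, lower bounds, anisotropic diffusion, $h$-ellipticity

**AMS subject classifications.** 65N55, 65F10, 65Y20

## 1. Introduction

Hong, Yavneh and Zibulevsky [8] combine multigrid (MG) with sequential subspace optimization (SESOP) [10]. Their method, SESOP-MG-$m$, minimizes over the preconditioned gradient, the coarse-grid correction and $m$ previous steps. They analyze its two-grid version, SESOP-TG, with fixed stepsizes, and estimate the convergence factor from the $h$-ellipticity measure. On their linear test problem, rotated anisotropic diffusion, they observe that the minimization supplies a scaling that the coarse-grid correction lacks. This raises the question of how much of the two-grid efficiency a good choice of coefficients can preserve on many levels.

We answer this question, up to constants, for the nine-point discretization of [8] and its analogues of higher order. The class of methods is given in Definition 1.3, and Table 1 summarizes the result. From order four on, no method in the class has linear work uniformly in the anisotropy, even if its coefficients are chosen with knowledge of the solution. Yet the $h$-ellipticity measure is bounded below and the two-grid method converges uniformly.

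**Table 1.** *Order of the least worst-case work for a fixed small tolerance, on a periodic non-aligned $N\times N$ grid, over the schemes of Definition 1.3.*

| Order of the differences | Small $\epsilon>0$, large $N$ | $\epsilon=0$, large $N$ |
|---|---|---|
| $2$ | $N^2$ | $N^2$ |
| $4$ | $N^2\log(1/\epsilon)$ | $N^2\log N$ |
| $6$ | $N^2\epsilon^{-1/6}$ | $N^{9/4}$ |
| $2q\ge 6$ | $N^2\epsilon^{1/q-1/2}$ | $N^{3q/(q+1)}$ |

The rest of this section describes the problem, earlier work and the class of methods. Section 2 proves the lower bound and treats Dirichlet conditions. Section 3 constructs a cycle that attains the periodic bound, and Section 4 concludes. The more technical proofs are in the appendices.

Throughout, $c$ and $C$ are positive constants that depend only on $q$, the angle $\phi$, and the parameters $b,\mu$ of Definition 1.3. The symbols $\lesssim$ and $\asymp$ hide such constants. We write $\iota=\sqrt{-1}$, use $|\theta|$ for the maximum norm of a frequency, and read $\epsilon^{-1/2}$ as $\infty$ when $\epsilon=0$.

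### 1.1. Rotated anisotropic diffusion

Consider $-u_{ss}-\epsilon u_{tt}=f$ with $0\le\epsilon\le1$, where the angle $\phi$ between the $s$-axis and the $x$-axis is not a multiple of $\pi/2$. By symmetry we may assume $\tau=\tan\phi\in(0,1]$.

Let $N=2^L\ge32$. Level $j$ is the grid $\Omega_j=(2^j\mathbb Z/N\mathbb Z)^2$, with inner product $\langle u,v\rangle=4^j\sum_{\Omega_j}uv$. The finest level is $0$. Fourier coefficients $\hat r(\theta)$ refer to the normalized modes $N^{-1}e^{\iota(\theta_1x+\theta_2y)}$.

Define
$$
d_1(t)=\int_0^t\big(1-\gamma_q\sin^{2q}(s/2)\big)\,ds,\qquad d_2(t)=2\int_0^td_1(s)\,ds,
$$
where $\gamma_q>0$ gives the first integrand zero mean. These are trigonometric polynomials of degree $q$, with $d_1=t+O(t^{2q+1})$ and $d_2=t^2+O(t^{2q+2})$. Thus $\iota d_1$ and $d_2$ are the symbols of the standard central differences of order $2q$ for $\partial$ and $-\partial^2$. The discrete operator $A$ has the symbol
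$$
a(\theta)=a_{11}d_2(\theta_1)+2a_{12}d_1(\theta_1)d_1(\theta_2)+a_{22}d_2(\theta_2),
$$
where $a_{11}=\cos^2\phi+\epsilon\sin^2\phi$, $a_{22}=\sin^2\phi+\epsilon\cos^2\phi$ and $a_{12}=(1-\epsilon)\cos\phi\sin\phi$. For $q=1$ this is, up to sign, the stencil of [8].

We solve $Au=f$ for $f$ of zero mean. The *relative error* of an approximation $v$ is $\|u-v\|_A/\|u\|_A$, where $\|e\|_A^2=\langle Ae,e\rangle$.

**Lemma 1.1.** *For $\theta\in[-\pi,\pi]^2$ and $0\le\epsilon\le1$,*
$$
a(\theta)\asymp(\theta_1+\tau\theta_2)^2+\epsilon|\theta|^2+|\theta|^{2q+2}.
$$

*Proof.* See Appendix A.

In particular, the $h$-ellipticity measure [12] is bounded below uniformly in $\epsilon$. A routine local Fourier analysis (LFA) gives uniform two-grid convergence as well. Interpolation of order $2k$ [6] has the one-dimensional symbol
$$
m_k(t)=\sum_{i=k}^{2k-1}\binom{2k-1}{i}\cos^{2i}(t/2)\,\sin^{2(2k-1-i)}(t/2).
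$$
The binomial theorem shows that $m_k\ge\frac12$ on $[-\frac\pi2,\frac\pi2]$, and that
$$
0\le m_k\le1,\qquad 1-m_k(t)=m_k(t+\pi)\le4^{k-1}\sin^{2k}(t/2)\le|t|^{2k}. \tag{1.1}
$$

**Proposition 1.2.** *Let $P$ be the tensor-product interpolation of order $2k\ge q+1$, and let $A_H^{+}$ be the pseudoinverse of the rediscretized coarse operator. Then $B=I+PA_H^{+}P^*$ satisfies $\langle Br,r\rangle\asymp\langle A^{-1}r,r\rangle$ for all $r$ of zero mean, with constants that also depend on $k$.*

*Proof.* Put $p(\theta)=m_k(\theta_1)m_k(\theta_2)$. At a low frequency $\theta\ne0$ we have $\frac14\le p(\theta)\le1$, and the coarse symbol is $a(2\theta)/4\asymp a(\theta)$. At each of its three aliases, $p^2\le|\theta|^{4k}\lesssim a(\theta)$. The aliased terms are therefore controlled by $\|r\|^2$, and
$$
\langle Br,r\rangle\asymp\|r\|^2+\sum_{\theta\ne0\text{ low}}|\hat r(\theta)|^2/a(\theta)\asymp\langle A^{-1}r,r\rangle.\qquad\square
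$$

Hence the condition number $\kappa$ in the fixed-stepsize factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ of [8] is bounded independently of $\epsilon$ and $N$.

The difficulty on many levels comes from the smooth characteristic components identified by Brandt [4] and studied by Yavneh [15]. On these, the coarse symbol exceeds the fine one by a factor that approaches $4^q$. Proposed remedies include residual overweighting [5], corrected coarse operators [15] and nonstandard coarsening [7]. The theory of polynomial stabilization [1] asks for a degree above $\sqrt{4^q}$ and below $4$, so this sufficient condition for linear work fails from $q=2$ on.

The closest negative results that we know concern particular components. Yu, Xu and Zikatanov [16] prove that a two-grid method with point relaxation deteriorates on aligned grids. They also prove uniform two-grid bounds on non-aligned grids, and leave the multilevel case open. Krzysik, Southworth and Philip [9] show that overlapping Schwarz smoothers of fixed size are not robust. Our lower bound is on the total work, holds for all cycles and coefficients in the class below, and applies where the two-grid method is robust.

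### 1.2. Multigrid schemes

Fix an integer $b\ge q$ and a number $\mu\in(0,1)$. A *stencil* on $\Omega_j$ is a real shift-invariant operator that reaches at most $b$ points of $\Omega_j$ in each coordinate direction. We write its symbol in the variable $\omega=2^j\theta$.

**Definition 1.3.** A *scheme* starts from $f$ and performs finitely many operations. Each acts on a linear combination of the functions already available on one grid. An operation of level $j$ is one of the following.

- **(S)** Apply a stencil on $\Omega_j$.
- **(R)** Apply a stencil on $\Omega_j$ whose symbol vanishes on the lines $\omega_1=\pi$ and $\omega_2=\pi$, and sample the result on $\Omega_{j+1}$.
- **(P)** Extend a function from $\Omega_{j+1}$ to $\Omega_j$ by zeros.
- **(I)** Apply $M^{-1}$, where $M\ne0$ is a stencil on $\Omega_j$ whose symbol satisfies $\min|M|\ge\mu\max|M|$ over $[-\pi,\pi]^2$.

The output $v$ is a linear combination of the functions on $\Omega_0$. Let $n_j$ count all operations of level $j$, and let $n_j'$ count those of type (I). The scheme is *explicit* if all $n_j'$ vanish. Its *work per unknown* is $W=\sum_j4^{-j}n_j$.

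*Remark 1.4.* Type (R) includes full weighting and the adjoints of tensor-product interpolations that reproduce constants. Types (P) and (S) together give any constant prolongation.

For small enough $\mu$, type (I) includes lexicographic Gauss–Seidel and $x$- or $y$-line relaxation for $A$, in the shift-invariant form used by LFA. Indeed, the point or line diagonal part of $A$ has a symbol $a_0$ that is an average of $a$, so $a_0\asymp1$ by Lemma 1.1. For Gauss–Seidel, $\operatorname{Re}M=(a+a_0)/2$.

Linear combinations and the computation of coefficients are free, and the scheme may be chosen after $f$ is known. So every run of SESOP-MG-$m$, of Krylov-accelerated MG, or of a K-cycle with these components and a zero initial guess is a scheme.

Define
$$
K(N)=\min\{\epsilon^{-1/2},\,N^{q/(q+1)}\},\qquad
w_q(K)=\begin{cases}1,&q=1,\\ 1+\log K,&q=2,\\ K^{1-2/q},&q\ge3.\end{cases}
$$

**Theorem 1.5.** *Consider the periodic problem. Let $0<\delta\le c$ and $\lambda=\log(1/\delta)$.*

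*(a) If $K(N/\lambda)\ge C$, there is a right-hand side on which every scheme with relative error at most $\delta$ has $W\gtrsim\lambda\,w_q(K(N/\lambda))$.*

*(b) There is an explicit scheme with $W\lesssim\lambda\,w_q(K(N))$ whose relative error is at most $\delta$ for every right-hand side.*

The two bounds have the same order when $\delta$ is fixed. They also agree in their dependence on $\delta$ when $N\ge\lambda\epsilon^{-(q+1)/(2q)}$.

## 2. A lower bound on the work

For a level $\ell$, put
$$
K_\ell=\min\{2^{q\ell},\epsilon^{-1/2}\},\qquad\sigma_\ell=\frac{1}{2^\ell K_\ell},\qquad
\Gamma_\ell=\sum_{j\le\ell}\big(2^{j-\ell}n_j+2^{\ell-j}n_j'\big).
$$
We shall see that a source oscillating on the scale $2^\ell$ has a solution that extends over the distance $2^\ell K_\ell$. A suitable such source is invisible beyond level $\ell$, so the levels up to $\ell$ must carry the information over the whole distance.

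The argument by finite propagation is in the spirit of the classical lower bounds for gradient methods [11]. For implicit operations we use Blaschke products, as in approximation with prescribed poles [13].

### 2.1. Solutions that the coarse levels do not see

Let $E$ be the shift $x\mapsto x+1$ acting on grid functions, and let $E_j=E^{2^j}$. On each level $j\le\ell$, let $\mathcal V_\ell$ be the space of functions satisfying
$$
w(x,y+2^\ell)=-w(x,y).
$$
It is spanned by the modes whose $y$-frequency is an odd multiple of $\pi2^{-\ell}$.

**Lemma 2.1.** *Let $\ell\ge1$ and $\eta=\pi2^{-\ell}$. There is $z\in\mathbb C$ with $1-|z|\asymp\sigma_\ell$ such that $|e^{\iota t}-z|^2$ is a factor of the trigonometric polynomial $a(t,\eta)$, and*
$$
a(t,\eta)\asymp|e^{\iota t}-z|^2=|1-\bar ze^{\iota t}|^2\qquad(t\in\mathbb R).
$$

*Proof.* See Appendix B.

**Lemma 2.2.** *Let $2^\ell<N$, and apply a scheme to $f\in\mathcal V_\ell$.*

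*(i) All functions on levels $j\le\ell$ lie in $\mathcal V_\ell$, and all functions on levels $j>\ell$ vanish.*

*(ii) Suppose that $f$ is supported within distance $q$ of the line $x=0$. Then there are an integer $D\lesssim2^\ell(1+\Gamma_\ell)$ and a polynomial $\Pi$ of degree at most $2^{-\ell}D$ such that $\Pi(E_\ell)v$ is supported within distance $D$ of that line. Moreover, $|\Pi|\le\frac32$ on the unit circle, and*
$$
|\Pi(\zeta)|\ge\tfrac12e^{-C\Gamma_\ell(1-|\zeta|)}\qquad\text{for }1-c\le|\zeta|\le1.
$$

*Proof.* See Appendix C. For an explicit scheme one can take $\Pi=1$.

**Theorem 2.3.** *There is a constant $C_0>1$ with the following property. If $K_\ell\ge C_0$ and $2^\ell<N$, there is a nonzero $u_\ell\in\mathcal V_\ell$ such that, on $f=Au_\ell$, every scheme with $C_02^\ell(K_\ell+\Gamma_\ell)\le N$ satisfies*
$$
\|u_\ell-v\|_A\ge c\,e^{-C\Gamma_\ell/K_\ell}\,\|u_\ell\|_A .
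$$

*Proof.* Take $\eta$ and $z$ from Lemma 2.1. For large $C_0$ we have $|z|\ge e^{-C\sigma_\ell}$. Set
$$
U(x)=z^x+\frac{1-z^N}{1-\bar z^N}\,\bar z^{\,N-x}\quad(0\le x\le N),\qquad u_\ell=2\operatorname{Re}\big(U(x)e^{\iota\eta y}\big).
$$
Since $U(0)=U(N)$, this defines a periodic function in $\mathcal V_\ell$. By Lemma 2.1, the stencil of $A$ annihilates both $z^xe^{\iota\eta y}$ and $\bar z^{-x}e^{\iota\eta y}$. Hence $f$ vanishes for $q\le x\le N-q$, and Lemma 2.2 applies.

Direct calculation gives
$$
(1-\bar zE)U(x)=(1-|z|^2)z^x\qquad(0\le x<N).
$$
Lemma 2.1 therefore yields $\|u_\ell\|_A^2\lesssim N(1-|z|^2)$.

Let $V(x)=N^{-1}\sum_yv(x,y)e^{-\iota\eta y}$, and put
$$
g=(1-\bar zE)\,\Pi(E_\ell)\,(U-V).
$$
Keeping only the $y$-frequency $\eta$ of the error, and using $|\Pi|\le\frac32$, we obtain $\|u_\ell-v\|_A^2\gtrsim N\sum_x|g(x)|^2$.

For large $C_0$ we have $D\le N/8$. On $D<x\le N/2$ the contribution of $V$ to $g$ then vanishes, so
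$$
g(x)=(1-|z|^2)\,\Pi(z^{2^\ell})\,z^x .
$$
Summing over this range gives
$$
\frac{\|u_\ell-v\|_A^2}{\|u_\ell\|_A^2}\gtrsim|\Pi(z^{2^\ell})|^2\;|z|^{2D+2}\;\big(1-|z|^{N-2D}\big).
$$
The last factor is at least $c$, because $N\sigma_\ell\ge1$. The middle one is at least $ce^{-C\Gamma_\ell/K_\ell}$ by the bound on $D$. The same holds for the first, by Lemma 2.2 and $1-|z|^{2^\ell}\lesssim1/K_\ell$. $\square$

### 2.2. Summing over the levels

*Proof of Theorem 1.5(a).* Write $K=K(N/\lambda)$, and let $\mathcal I$ be the set of levels with $C_0\le2^{q\ell}\le K/(2C_0)$. For $\ell\in\mathcal I$ we have $K_\ell=2^{q\ell}$ and $2C_0\lambda\,2^\ell K_\ell\le N$. So either $\Gamma_\ell\ge\lambda K_\ell$, or Theorem 2.3 applies. In both cases, for small $\delta$, a relative error of at most $2\delta$ on $Au_\ell$ forces
$$
\Gamma_\ell\gtrsim\lambda K_\ell. \tag{2.1}
$$

Scale each $u_\ell$ so that $\|u_\ell\|_A^2=4^{-\ell}K_\ell$, and take $u=\sum_{\ell\in\mathcal I}u_\ell$. Fix any scheme with relative error at most $\delta$ on $Au$.

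Once chosen, the scheme is a linear map. By Lemma 2.2(i) it preserves each $\mathcal V_\ell$, and these spaces are mutually $A$-orthogonal. The squared error is thus the sum of the squared errors on the individual $u_\ell$. Consequently, the levels with relative error above $2\delta$ carry at most a quarter of $\sum_{\mathcal I}4^{-\ell}K_\ell$, and (2.1) holds for the others.

Since $\Gamma_\ell\le2\sum_{j\le\ell}2^{\ell-j}n_j$, we conclude that
$$
4W\ge\sum_\ell4^{-\ell}\Gamma_\ell\gtrsim\lambda\sum_{\ell\in\mathcal I}2^{(q-2)\ell}\asymp\lambda\,w_q(K), \tag{2.2}
$$
provided that $K\ge C$. $\square$

*Remark 2.4.* Consider $k$ explicit cycles of index $\gamma\in[1,2^q]$, with at most $n$ operations per visit to a level. Then $\Gamma_\ell\le2kn\gamma^\ell$. At the largest $\ell\in\mathcal I$, inequality (2.1) shows that accuracy $\delta$ on all right-hand sides requires
$$
kn\gtrsim\lambda\,K^{1-(\log_2\gamma)/q}.
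$$
Thus no choice of stepsizes or history makes such a cycle robust when $n$ is bounded and $\gamma<2^q$.

### 2.3. Dirichlet boundary conditions

The experiments in [8] use Dirichlet conditions. Here the unknowns lie in $\{1,\dots,N-1\}^2$. Both $A$ and the explicit operations act on the extension by zero, and their results are cut back to the interior of the square.

The boundary destroys the invariance of $\mathcal V_\ell$, so the coarse levels receive data that adaptive coefficients could amplify. We show that they cannot carry enough of it to help.

**Theorem 2.5.** *Fix $\epsilon$, a level $\ell$ with $K_\ell\ge C_0$, and $\Gamma\ge0$. For all sufficiently large $N$, the Dirichlet problem has a right-hand side with the following property. Every explicit scheme with $\Gamma_\ell\le\Gamma$ and at most $N^{1/4}$ operations has relative error at least $c\,e^{-C\Gamma/K_\ell}$.*

*Proof.* See Appendix D.

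**Corollary 2.6.** *Consider the Dirichlet problem with fixed $0<\epsilon\le c$.*

*(i) Fix $0<\delta\le c$, and let $N$ be sufficiently large. Suppose that an explicit method reaches relative error $\delta$ for every $f$, with counts $n_j$ that do not depend on $f$ and sum to at most $N^{1/4}$. Then $W\gtrsim w_q(\epsilon^{-1/2})\log(1/\delta)$.*

*(ii) Fix $k$ and $n$, and let $N$ be sufficiently large. On some right-hand side, any $k$ explicit V-cycles with at most $n$ operations per level leave a relative error of at least $c\,e^{-Cnk\sqrt\epsilon}$.*

*Proof.* For (i), apply Theorem 2.5 to each level with $C_0\le2^{q\ell}\le\epsilon^{-1/2}$, taking for $\Gamma$ a small multiple of $K_\ell\log(1/\delta)$. This gives (2.1) for all these levels, and we sum as in (2.2). For (ii), choose $\ell$ with $K_\ell=\epsilon^{-1/2}$ and take $\Gamma=2nk$. There are at most $nk(L+1)\le N^{1/4}$ operations. $\square$

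*Remark 2.7.* The proof of Theorem 2.5 allows arbitrary computations on the very coarse grids, including a direct solve on a grid of bounded size. Part (ii) therefore covers the SESOP-MG-$m$ V-cycle with Jacobi relaxation used in [8], with constants independent of $m$.

## 3. A cycle that attains the bound

We return to the periodic problem and construct a uniformly effective preconditioner with $O(K_\ell)$ operations on level $\ell$. It is additive, like that of [3], and does more operations on coarser levels, like the variable V-cycle of [2].

Two features give the exact count. The smoothers use long shifts along the characteristic direction, and the transfers become more accurate on coarser levels.

### 3.1. Smoothers and transfers

Let $\nu_\ell=\lceil\log_2K_\ell\rceil$. Fix a smooth even function $0\le\psi\le1$ that is supported in $\frac18\le|\omega|\le1$ and equals $1$ on $\frac14\le|\omega|\le\frac12$. For $\omega\in[-\pi,\pi]^2$, define
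$$
s_\ell(\omega)=\psi(\omega)\sum_{k=0}^{\nu_\ell}4^k\prod_{i=0}^{k-1}\cos^4\!\big(2^{i-1}(\omega_1+\tau\omega_2)\big). \tag{3.1}
$$

**Lemma 3.1.** *We have $0\le s_\ell\lesssim K_\ell^2$ and*
$$
4^\ell s_\ell(2^\ell\theta)\asymp\psi(2^\ell\theta)/a(\theta)\qquad(0<|\theta|\le\pi2^{-\ell}).
$$
*For every $\beta>0$ there is a symmetric shift-invariant operator $S_\ell$ on $\Omega_\ell$ whose symbol $\tilde s_\ell$ satisfies $|\tilde s_\ell-s_\ell|\le\beta$. It can be applied with at most*
$$
C_\beta\Big(K_\ell^{1/q}+\sum_{i=0}^{\nu_\ell}\min\{2^i,2^{-\ell}N\}\Big) \tag{3.2}
$$
*operations of type (S).*

*Proof.* See Appendix E.

Fix an integer $k_*>q$ and put $k_j=k_*+\nu_j$. Let $T_j$ be the restriction from $\Omega_j$ to $\Omega_{j+1}$ that applies the filter $m_{k_j}(\omega_1)m_{k_j}(\omega_2)$ and then full weighting. By Horner's rule, $T_j$ and $T_j^*$ each take $O(k_j)$ operations.

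> **Algorithm 1.** Evaluation of $Br$.
>
> 1. Set $r_0=r$ and $S_0=I$.
> 2. For $j=0,\dots,L-5$, set $r_{j+1}=T_jr_j$.
> 3. Set $v_{L-4}=4^{L-4}S_{L-4}\,r_{L-4}$.
> 4. For $j=L-5,\dots,0$, set $v_j=4^jS_jr_j+T_j^*v_{j+1}$.
> 5. Return $v_0$.

### 3.2. Convergence and work

**Theorem 3.2.** *There are $k_*$ and $\beta$, depending only on $q$ and $\phi$, for which Algorithm 1 satisfies $\langle Br,r\rangle\asymp\langle A^{-1}r,r\rangle$ for all $r$ of zero mean.*

*Proof.* The constants in this proof do not depend on $k_*$ or $\beta$.

The restriction from level $0$ to level $\ell$ multiplies the mode $\vartheta\in[-\pi,\pi)^2$ by $p_\ell(\vartheta)\varphi_\ell(\vartheta)$, where
$$
p_\ell(\vartheta)=\prod_{i=1}^2\left(\frac{\sin(2^{\ell-1}\vartheta_i)}{2^\ell\sin(\vartheta_i/2)}\right)^2,\qquad
\varphi_\ell(\vartheta)=\prod_{j<\ell}m_{k_j}(2^j\vartheta_1)\,m_{k_j}(2^j\vartheta_2).
$$
We have $p_\ell\le\min\{1,\pi^2|2^\ell\vartheta|^{-2}\}$, and $p_\ell\ge(2/\pi)^4$ for $|2^\ell\vartheta|\le\pi$.

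By (1.1) and induction, the nonnegative numbers $\varphi_\ell(\vartheta)$ sum to $1$ over each class of frequencies that alias on $\Omega_\ell$. If $|2^\ell\theta|\le1$, then (1.1) and $K_\ell\le2^{q(\ell-j)}K_j$ give
$$
1-\varphi_\ell(\theta)\le2\sum_{j<\ell}4^{-(\ell-j)k_j}\le2K_\ell^{-2}\sum_{i\ge1}4^{-i(k_*-q)}\lesssim4^{-k_*}K_\ell^{-2}. \tag{3.3}
$$

Below, $\ell$ runs from $1$ to $L-4$, and $\theta$ runs over the grid frequencies with $2^\ell\theta\in[-\pi,\pi)^2$. Let $X_{\ell\theta}=(p_\ell\varphi_\ell\hat r)(\theta)$, and let $Y_{\ell\theta}$ be the sum of $(p_\ell\varphi_\ell\hat r)(\vartheta)$ over the aliases $\vartheta\ne\theta$. Then
$$
\langle Br,r\rangle=\|r\|^2+\sum_{\ell,\theta}4^\ell\tilde s_\ell(2^\ell\theta)\,|X_{\ell\theta}+Y_{\ell\theta}|^2. \tag{3.4}
$$

Put $H=\sum_{\vartheta\ne0}|\hat r(\vartheta)|^2/|\vartheta|^2$. By Lemma 1.1, $H\lesssim\langle A^{-1}r,r\rangle$. The Cauchy–Schwarz inequality gives
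$$
|Y_{\ell\theta}|^2\lesssim(1-\varphi_\ell(\theta))^2\sum_{\text{aliases }\vartheta\ne\theta}|2^\ell\vartheta|^{-4}|\hat r(\vartheta)|^2 .
$$
Every such alias has $|2^\ell\vartheta|\ge\pi$. We sum the geometric series in $\ell$ for each frequency, and use (3.3) on the support of $s_\ell$, to obtain
$$
\sum_{\ell,\theta}4^\ell\big(|X_{\ell\theta}|^2+|Y_{\ell\theta}|^2\big)\lesssim H,\qquad
\sum_{\ell,\theta}4^\ell s_\ell(2^\ell\theta)|Y_{\ell\theta}|^2\lesssim16^{-k_*}H. \tag{3.5}
$$

For large $k_*$, (3.3) gives $p_\ell\varphi_\ell\asymp1$ wherever $s_\ell(2^\ell\theta)\ne0$. Also, $\sum_\ell\psi(2^\ell\theta)$ is at most $4$, and it is at least $1$ for $2\pi/N\le|\theta|\le\frac14$. For $|\theta|\ge\frac14$ we have $a\asymp1$. Lemma 3.1 now shows that
$$
\|r\|^2+\sum_{\ell,\theta}4^\ell s_\ell(2^\ell\theta)|X_{\ell\theta}|^2\asymp\langle A^{-1}r,r\rangle .
$$
By (3.5), replacing $X$ by $X+Y$ changes the square root of the left side by at most $C4^{-k_*}\sqrt H$. Replacing $s_\ell$ by $\tilde s_\ell$ then changes the left side by at most $C\beta H$, and produces (3.4). It suffices to take $k_*$ large and $\beta$ small. $\square$

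*Proof of Theorem 1.5(b).* By Theorem 3.2, the iteration $v\leftarrow v+\alpha B(f-Av)$ with a suitable fixed $\alpha$ contracts the error by a factor $1-c$. So $O(\lambda)$ iterations suffice.

Write $K=K(N)$ and $\ell_*=q^{-1}\log_2K$. In one iteration, the number of operations of level $\ell$ is bounded by a multiple of (3.2), and hence by $CK_\ell$. The levels $\ell\le\ell_*$ therefore cost at most $C\sum_{\ell\le\ell_*}2^{(q-2)\ell}\lesssim w_q(K)$.

For $\ell>\ell_*$, either $K_\ell=K$ or $2^{-\ell}N\le K$. In both cases (3.2) is $O\big(2^\ell+K(1+\ell-\ell_*)\big)$. These levels cost $O(1+4^{-\ell_*}K)=O(w_q(K))$ in total. $\square$

*Remark 3.3.* This scheme uses $O(1)$ vector additions per operation on average, so its full arithmetic cost is $O(N^2W)$. It also has $\Gamma_\ell\lesssim\lambda K_\ell$ for every $\ell$, so (2.1) is attained on all levels at once. Its coefficients do not depend on $f$. Where the bounds of Theorem 1.5 agree, adapting the scheme to the right-hand side can therefore save only a constant factor in the worst case. We have not optimized the constants, and we do not claim that Algorithm 1 is competitive in practice.

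## 4. Conclusion

For periodic, non-aligned anisotropic diffusion, we have found the order of the least work of constant-stencil multigrid with standard coarsening and restrictions of full-weighting type. The work is linear, uniformly in $\epsilon$, for second-order central differences and for no higher order. Within this class, $h$-ellipticity, uniform two-grid convergence and unlimited subspace optimization together do not ensure linear work.

The bound concerns this class of methods and not the linear system itself, which the fast Fourier transform solves in the periodic case. It does not cover injection, colored relaxation, nearly singular line solves, spatially varying stencils or nonstandard coarsening. For Dirichlet conditions we have proved only lower bounds, for explicit schemes with at most $N^{1/4}$ operations.

## Appendix A. Proof of Lemma 1.1

The function $d_1$ is strictly concave on $[0,\pi]$ and vanishes at both ends, so it is positive in between. The even function $\varrho=d_2-d_1^2$ satisfies $\varrho(0)=0$ and
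$$
\varrho'(t)=2\gamma_q\,d_1(t)\sin^{2q}(t/2).
$$
Hence $\varrho(t)\asymp|t|^{2q+2}$ on $[-\pi,\pi]$. With $t_i=d_1(\theta_i)$,
$$
a=(t_1\cos\phi+t_2\sin\phi)^2+\epsilon(t_1\sin\phi-t_2\cos\phi)^2+a_{11}\varrho(\theta_1)+a_{22}\varrho(\theta_2).
$$
Since the grid is not aligned, the last two terms together are comparable to $|\theta|^{2q+2}$. They dominate $(t_i-\theta_i)^2\lesssim|\theta|^{4q+2}$, so replacing $t_i$ by $\theta_i$ changes $a$ by at most a constant factor. After this replacement, the first two terms sum to a quantity comparable to $(\theta_1+\tau\theta_2)^2+\epsilon|\theta|^2$. $\square$

## Appendix B. Proof of Lemma 2.1

Put $\sigma=\sigma_\ell$ and $\xi=-\tau\eta$, so that $|\xi|\le\pi/2$. Since $\sigma^2\asymp\epsilon\eta^2+\eta^{2q+2}$, Lemma 1.1 gives
$$
a(t,\eta)\asymp|e^{\iota t}-e^{\iota\xi}|^2+\sigma^2. \tag{B.1}
$$
By the Fejér–Riesz theorem,
$$
a(t,\eta)=\alpha\prod_{k=1}^q|e^{\iota t}-z_k|^2,\qquad|z_k|<1.
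$$
The maximum of the product lies between $1$ and $4^q$, so $\alpha\asymp1$. Order the roots so that $r_k=|z_k-e^{\iota\xi}|\in(0,2)$ is nondecreasing.

If $q\ge2$, choose $t$ with $|e^{\iota t}-e^{\iota\xi}|=r_2$. Then $r_2^2\lesssim a(t,\eta)\lesssim r_2^4$, so $r_2\gtrsim1$. For every $q$, taking $t=\xi$ now gives $r_1\asymp\sigma$. Taking $t=\arg z_1$ gives $\sigma\lesssim1-|z_1|\le r_1$.

Thus $1-|z_1|\asymp r_1\asymp\sigma$. The triangle inequality yields $|e^{\iota t}-z_1|\asymp|e^{\iota t}-e^{\iota\xi}|+\sigma$, and by (B.1) we may take $z=z_1$. $\square$

## Appendix C. Proof of Lemma 2.2

(i) Operations within or between levels $j\le\ell$ commute with translations by $2^\ell$, so they preserve $\mathcal V_\ell$. On level $\ell$, the functions in $\mathcal V_\ell$ have $\omega_2=\pi$, and every operation (R) maps them to zero. The claim follows by induction.

(ii) We first clear the denominators introduced by implicit operations. Consider one on a level $j\le\ell$, normalized so that $\max|M|=1$. Its coefficients are at most $1$ in modulus, and $|M|\ge\mu$. Hence there is $\rho=\rho(b,\mu)\in(0,1)$ such that, for real $\omega_2$, the symbol has no zero with $\rho\le|e^{\iota\omega_1}|\le1/\rho$.

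On $\Omega_j$, the space $\mathcal V_\ell$ contains $r=2^{\ell-j}$ frequencies in $y$. On each of them, $M$ acts as a nonzero multiple of $E_j^{-b}\prod_\xi(E_j-\xi)$. There are at most $2b$ roots $\xi$, all outside that annulus. Let
$$
\Delta_M(\zeta)=\prod(\zeta-\xi^r),
$$
where the product runs over all roots for all $r$ frequencies. Since $E_j-\xi$ divides $E_\ell-\xi^r$, the operator $\Delta_M(E_\ell)M^{-1}$ on $\mathcal V_\ell$ moves supports in $x$ by at most $b2^j+2^\ell\deg\Delta_M$.

Let $\Delta$ be the product of the $\Delta_M$ over all implicit operations of levels $j\le\ell$. Its degree $m$ is at most $2b\Gamma_\ell$. The shift $E_\ell$ commutes with all operations on these levels, and an explicit operation of level $j$ moves supports by at most $b2^j$. We argue by induction over the operations, multiplying all available functions by $\Delta_M(E_\ell)$ at each implicit one. This shows that $\Delta(E_\ell)v$ is supported within distance
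$$
q+b\sum_{j\le\ell}2^jn_j+2^\ell m\lesssim2^\ell(1+\Gamma_\ell)
$$
of the line $x=0$.

It remains to normalize $\Delta$. Its zeros $\zeta_i$ satisfy $|\zeta_i|\le\rho$ or $|\zeta_i|\ge1/\rho$. Up to a constant factor, $\Delta=FG$, where
$$
F(\zeta)=\prod_{|\zeta_i|<1}\frac{\zeta-\zeta_i}{1-\bar\zeta_i\zeta},\qquad
G(\zeta)=\prod_{|\zeta_i|<1}(1-\bar\zeta_i\zeta)\prod_{|\zeta_i|>1}(1-\zeta/\zeta_i).
$$
We have $|G|\le2^m$ on the closed unit disc, and $|1/G|\le(1-\sqrt\rho)^{-m}$ for $|\zeta|\le\rho^{-1/2}$. By Cauchy's estimates, a Taylor polynomial $Q$ of $1/G$ of degree at most $C(m+1)$ satisfies $|GQ-1|\le\frac12$ on the closed unit disc.

Take $\Pi=FGQ$. This is a polynomial multiple of $\Delta$ of degree $O(1+\Gamma_\ell)$, which proves the claims about degree and support. On the closed unit disc, $\frac12|F|\le|\Pi|\le\frac32$. Finally, each factor of $F$ satisfies
$$
1-\left|\frac{\zeta-\zeta_i}{1-\bar\zeta_i\zeta}\right|^2=\frac{(1-|\zeta_i|^2)(1-|\zeta|^2)}{|1-\bar\zeta_i\zeta|^2}\le\frac{4(1-|\zeta|)}{1-\rho}.
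$$
So $|F(\zeta)|\ge e^{-Cm(1-|\zeta|)}$ when $0\le1-|\zeta|\le(1-\rho)/8$. $\square$

## Appendix D. Proof of Theorem 2.5

We use Warren's theorem [14]: if $d\ge p$, then $d$ real polynomials of degree at most $k$ in $p$ variables take at most $(4\mathrm{e}kd/p)^p$ sign vectors in $\{\pm1\}^d$.

*The solutions.* Take $\eta$ and $z$ from Lemma 2.1, and write $\sigma=\sigma_\ell$ and $D=q+1+\lceil b2^\ell\Gamma\rceil$. Fix an integer $X\ge2D$, independent of $N$, with $|z|^{2X}\le\sigma$. Define
$$
U(x)=\begin{cases}z^x,&0\le x\le X,\\ \bar z^{\,-x},&-X\le x<0,\\0,&|x|>X.\end{cases}
$$
Then $\|(1-\bar zE)U\|^2\le1-|z|^2+2|z|^{2X}\lesssim\sigma$.

Put $d=\lfloor N/(8X)\rfloor$ and $x_i=N/4+4Xi$ for $1\le i\le d$. For $s\in\{\pm1\}^d$, define on $\mathbb Z^2$
$$
u_s^\infty=\operatorname{Re}\Big(e^{\iota\eta y}\sum_is_iU(x-x_i)\Big),
$$
and let $u_s$ be its restriction to the interior of the square. The rows near the boundary contribute $O(dX)$ to the energy. For large $N$, Lemma 2.1 therefore gives
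$$
\|u_s\|_A^2\lesssim dN\sigma. \tag{D.1}
$$

*The tests.* Let $\chi(y)=\max\{0,1-|4y/N-2|\}$. For a grid function $e$ on the square, put
$$
h(x)=\sum_y\chi(y)\,e(x,y)\exp(-\iota\eta y),\qquad\Lambda_i(e)=\frac8N\operatorname{Re}\big(z^{-D}h(x_i+D)\big).
$$
We have $\sum_y\chi=N/4$, and $\sum_y\chi(y)\exp(-2\iota\eta y)=0$ once $2^\ell$ divides $N/4$. Hence $\Lambda_i(u_s)=s_i$. We claim that
$$
\sum_i\Lambda_i(e)^2\lesssim\frac{|z|^{-2D}}{N\sigma}\,\|e\|_A^2. \tag{D.2}
$$

First, $a(\theta)\gtrsim|\exp(\iota\theta_1)-\exp(-\iota\tau\theta_2)|^2$. A Fourier transform in $y$ and the one-dimensional Poincaré inequality in $x$ thus give $\|e\|\lesssim N\|e\|_A$.

By Appendix A, the symbol $a$ is comparable to the sum of the squared moduli of
$$
d_1(\theta_1)+\tau d_1(\theta_2),\qquad\sqrt\epsilon\,(\exp(\iota\theta_i)-1),\qquad(\exp(\iota\theta_i)-1)^{q+1}\qquad(i=1,2).
$$
Each of these difference operators commutes with multiplication by $\chi$ up to an operator of norm $O(1/N)$. Therefore $\|\chi e\|_A\lesssim\|e\|_A$.

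Now regard $\chi e$ as $N$-periodic in $y$, and put $g=(1-\bar zE)h$. Lemma 2.1 gives $\|g\|^2\lesssim N\|e\|_A^2$. Since $h(x)=\sum_{k\ge0}\bar z^kg(x+k)$,
$$
|h(x)|^2\le(1-|z|)^{-1}\sum_{k\ge0}|z|^k|g(x+k)|^2.
$$
Summing over the points $x_i+D$, which are $4X$ apart, proves (D.2).

*The possible outputs.* Let $J$ be the largest integer with $bN^{1/4}2^J\le N/8$. For large $N$ we have $J>\ell$, and level $J$ has $O(N^{1/2})$ points.

Apply a scheme as in the theorem to $Au_s$. Regard the functions that it prolongs from level $J$ as independent inputs. By linearity, $v=v'+v''$, where $v'$ is produced from $Au_s$ and $v''$ from these inputs, in both cases through levels $j<J$ only.

Such operations move information by at most $N/8$ in total. So, on the supports of the $\Lambda_i$, the function $v'$ does not feel the boundary. There it equals the output of the scheme on the infinite grid with right-hand side $Au_s^\infty$. Indeed, in that run all levels beyond $\ell$ vanish, as in Lemma 2.2(i).

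That right-hand side is supported within distance $q$ of the lines $x=x_i$ and $x=x_i\pm X$. The output is supported within distance $q+b2^\ell\Gamma<D$ of them. Hence $\Lambda_i(v')=0$ and $\Lambda_i(v)=\Lambda_i(v'')$.

There are $\exp(O(N^{1/4}\log N))$ choices of the types and levels of the operations. For each choice, the $\Lambda_i(v'')$ are polynomials of degree $O(N^{1/4})$ that do not depend on $s$. Their variables are the $O(N^{1/2})$ coefficients of the scheme and the $O(N^{3/4})$ values of the inputs from level $J$.

Count zero as positive. This amounts to adding one more variable, taken small and positive, to each polynomial. By Warren's theorem, the vector of signs of the $\Lambda_i(v)$ takes at most
$$
\exp\big(O(N^{3/4}\log N)\big)=\exp(o(d))
$$
values, over all admissible schemes and all $s$.

*Choice of the signs.* By Hoeffding's inequality, at most a fraction $\exp(-d/8)$ of $\{\pm1\}^d$ lies within Hamming distance $d/4$ of a given vector. For large $N$, some $s$ therefore differs from every attainable sign vector in at least $d/4$ places.

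For this $s$ and every admissible scheme, $\sum_i\Lambda_i(u_s-v)^2\ge d/4$. By (D.1) and (D.2),
$$
\|u_s-v\|_A\gtrsim|z|^D\|u_s\|_A\gtrsim\exp(-C\Gamma/K_\ell)\,\|u_s\|_A.\qquad\square
$$

## References

[1] O. Axelsson and P. S. Vassilevski, *Algebraic multilevel preconditioning methods. I*, Numer. Math., 56 (1989), pp. 157–177.

[2] J. H. Bramble and J. E. Pasciak, *New convergence estimates for multigrid algorithms*, Math. Comp., 49 (1987), pp. 311–329.

[3] J. H. Bramble, J. E. Pasciak, and J. Xu, *Parallel multilevel preconditioners*, Math. Comp., 55 (1990), pp. 1–22.

[4] A. Brandt, *Multigrid solvers for non-elliptic and singular-perturbation steady-state problems*, report, Weizmann Institute of Science, 1981.

[5] A. Brandt and I. Yavneh, *Accelerated multigrid convergence and high-Reynolds recirculating flows*, SIAM J. Sci. Comput., 14 (1993), pp. 607–626.

[6] G. Deslauriers and S. Dubuc, *Symmetric iterative interpolation processes*, Constr. Approx., 5 (1989), pp. 49–68.

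[7] B. Diskin, *Multigrid algorithm with conditional coarsening for the non-aligned sonic flow*, Electron. Trans. Numer. Anal., 6 (1997), pp. 106–119.

[8] T. Hong, I. Yavneh, and M. Zibulevsky, *Merging multigrid optimization with SESOP*, arXiv:1812.06896.

[9] O. A. Krzysik, B. S. Southworth, and B. Philip, *Overlapping Schwarz methods are not anisotropy-robust multigrid smoothers*, arXiv:2501.00938.

[10] G. Narkiss and M. Zibulevsky, *Sequential subspace optimization method for large-scale unconstrained problems*, technical report, Technion, 2005.

[11] Y. Nesterov, *Lectures on Convex Optimization*, 2nd ed., Springer, 2018.

[12] U. Trottenberg, C. W. Oosterlee, and A. Schüller, *Multigrid*, Academic Press, 2001.

[13] J. L. Walsh, *Interpolation and Approximation by Rational Functions in the Complex Domain*, American Mathematical Society, 1935.

[14] H. E. Warren, *Lower bounds for approximation by nonlinear manifolds*, Trans. Amer. Math. Soc., 133 (1968), pp. 167–178.

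[15] I. Yavneh, *Coarse-grid correction for nonelliptic and singular perturbation problems*, SIAM J. Sci. Comput., 19 (1998), pp. 1682–1699.

[16] G. Yu, J. Xu, and L. T. Zikatanov, *Analysis of two-level method for anisotropic diffusion equations on aligned and non-aligned grids*, arXiv:1105.1173.
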